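# Sharp Limits on Finite-Time Improvement in Kiefer–Wolfowitz Stochastic Approximation with Unknown Noise Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of locating the maximum of a function on $\mathbb R^d$ from $n$ noisy evaluations when the curvature $K$ and the noise level $\sigma$ are unknown. The maximum lies in the unit ball, the gradient obeys the usual linear bounds, and the condition number and order of smoothness are known. The noise has variance at most $\sigma^2$, and its law may depend on the point. We prove that the efficiency of any procedure, integrated against $\log(\sigma/K)$ over the range where its error is small, is at most a constant times $d$. Up to constant factors and an additive term $e^{-n/(Cd)}$, this inequality and the classical minimax bound characterize all attainable profiles of worst-case mean-squared error. A modified Kiefer–Wolfowitz algorithm attains each of them. Without extra smoothness, the best two-term bound has order $e^{-J}+(\sigma/K)\sqrt{d(d+J)/n}$, where $C\le J\le n/(Cd)$ is chosen by the user. Unknown curvature alone causes no such trade-off. In fixed dimension, the same trade-off in $J$ governs the optimization error over all continuous concave functions on a convex body.

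*Key words:* stochastic approximation, the Kiefer–Wolfowitz algorithm, finite-time behavior, adaptation, minimax lower bounds

## 1. Introduction

**Background and motivation.** The scheme of Kiefer and Wolfowitz (1952), hereafter KW, seeks the maximizer of a function $f$ from noisy values $\tilde f$ through the recursion
$$X_{k+1}=X_k+a_k\,\frac{\tilde f(X_k+c_k)-\tilde f(X_k-c_k)}{c_k}.$$
Good step sizes $a_k$ depend on the curvature $K$ of $f$. Good perturbations $c_k$ depend on the ratio $s=\sigma/K$ of noise to curvature. Neither quantity is usually known.

Broadie, Cicek and Zeevi (2011) bounded the mean-squared error (MSE) for general tuning sequences, assuming only a variance bound on the noise. They traced poor finite-time behavior to three causes: steps that are too large, steps that are too small, and perturbations that are too small for the noise. Their scaled-and-shifted algorithm adjusts the sequences from the data, and its finite-time gains are shown numerically. This leaves a basic question. How close can a self-tuning procedure come, on a finite budget, to one that was tuned correctly in advance?

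The tuned benchmark is well understood. For strongly concave functions with smoothness of order $p$, the optimal MSE has order $(d^2s^2/n)^{(p-1)/p}$. The exponent of $n$ goes back to Fabian (1967) and Polyak and Tsybakov (1990). For the dependence on $d$, see Shamir (2013), Akhavan et al. (2023), Zhang et al. (2026) and Loginov et al. (2026). The last paper also obtains a start-up cost that is logarithmic in the accuracy, using a method that knows $\sigma$. Du and Hong (2026) study, through minimax lower bounds, the contrast between noiseless and noisy rates.

Less is known when $\sigma$ is not given. With noisy *gradients* of a smooth, strongly concave function of known curvature, one method attains both a geometric transient and the optimal noise term (Aybat et al. 2019). With function values, the tree search of Bartlett et al. (2019) adapts to an unknown noise range up to logarithmic factors. Obstacles to adaptation are known for finite-armed bandits (Hadiji and Stoltz 2023, Genalti et al. 2024). They are also known in convex optimization with an unknown distance to the optimum (Carmon and Hinder 2024, Dorn et al. 2026). To our knowledge, no earlier result determines the cost of an unknown variance in the KW problem.

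**Main contributions.** We answer the question up to constants that depend only on the smoothness order and a shape bound, both assumed known.

1. Under a variance bound alone, the efficiency of every procedure has integral at most $Cd$ with respect to $\log s$ (Theorem 1). A procedure can therefore match tuned performance only over a range of noise levels whose logarithmic width is $O(d)$.
2. Apart from the minimax bound and an additive term $e^{-n/(Cd)}$, there is no other restriction (Theorem 2). One family of algorithms, which we call *audited KW*, matches every procedure in this sense at all noise levels simultaneously.
3. We deduce the order of the trade-off between the transient and the noise term (Proposition 1). In fixed dimension, a geometric transient rules out any uniform gain from averaging, even for bounded noise (Proposition 2). Unknown curvature alone costs only a constant (Proposition 3).
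4. In fixed dimension, we obtain the trade-off for all continuous concave functions on a convex body, with no shape bound (Theorem 4).

Thus the two step-size problems of Broadie et al. can be removed at constant cost. The perturbation problem cannot, in general.

**Remainder of the paper.** Section 2 states the characterization and its implications. Section 3 describes the algorithm, and Section 4 treats general concave functions. Section 5 contains the proofs, and the Appendix states the algorithm formally.

## 2. Attainable Performance and Its Implications

### 2.1. Bounds on the mean-squared error

An evaluation at $x$ returns $\tilde f(x)$. Given the past, it has a law $H(\cdot\,|\,x)$ with mean $f(x)$ and variance at most $\sigma^2$. A *procedure* makes at most $n$ evaluations, chosen sequentially and possibly at random, and outputs a point $\hat X$.

Fix an integer $p\ge2$ and a number $\kappa\ge2$, and put $\gamma=(p-1)/p$. We assume that $f\in C^1(\mathbb R^d)$ and that, for some $K>0$, some $x^*$ with $\|x^*\|\le1$, and all $x$:

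- **(F1)** $(x-x^*)^T\nabla f(x)\le-K\|x-x^*\|^2$.
- **(F2)** $\|\nabla f(x)\|\le\kappa K\|x-x^*\|$.
- **(F3)** If $p\ge3$, then $f\in C^p$ and its $p$th derivative has operator norm at most $\kappa K$.

The procedure knows $n,d,p,\kappa$, but not $K$, $\sigma$ or $H$. The letter $C$ denotes positive constants that depend only on $p$ and $\kappa$ and may change from line to line.

**Remark 1 (Objective function).** Concavity is not assumed. For $p=2$ these are the gradient conditions of Broadie et al. (2011), and $p=3$ corresponds to their thrice-differentiable case. The unit ball plays the role of their truncation interval.

The *risk profile* of a procedure is
$$R(s)=\sup\{\mathbb E\|\hat X-x^*\|^2:\ \text{(F1)–(F3) hold and }\sigma\le sK\},\qquad s\ge0.$$
Its *efficiency* is
$$\operatorname{eff}_R(s)=\frac{d^2s^2}{n\,R(s)^{1/\gamma}}.$$
Apart from constants and the start-up cost, this is the fraction of the budget that a procedure tuned to $s$ would need to reach the accuracy $R(s)$.

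**Theorem 1.** *There are constants $R_0,C>0$, depending only on $p$, such that for all $n,d$ and every procedure,*
$$\sup_{s>0:\,R(s)\le R_0}\operatorname{eff}_R(s)\le C,\qquad\int_{\{s>0:\,R(s)\le R_0\}}\operatorname{eff}_R(s)\,\frac{ds}{s}\le Cd.\tag{1}$$
*This remains true if the supremum defining $R$ is restricted to $K=1$ and to smooth $f$ with $-2I\preceq\nabla^2f\preceq-I$.*

The first inequality is the known minimax bound, reproved here in our normalization. The second is the new restriction. Together they are also sufficient.

**Theorem 2.** *Let $\Psi:(0,\infty)\to(0,\infty]$ be nondecreasing, with*
$$\sup_{s:\,\Psi(s)\le1}\operatorname{eff}_\Psi(s)\le1,\qquad\int_{\{\Psi\le1\}}\operatorname{eff}_\Psi(s)\,\frac{ds}{s}\le d.\tag{2}$$
*Then there is a procedure such that*
$$R(s)\le C\big(\Psi(s)+e^{-n/(Cd)}\big)\quad\text{for all }s>0.$$
*It is the audited KW algorithm, except that $\hat X=0$ suffices when $n<Cd$.*

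By Theorem 1, a constant multiple of the risk profile of any procedure satisfies (2). Hence no way of adapting the tuning sequences can improve on the audited family by more than a constant factor and the exponential term.

*Proof outline.* A small bump of width $c$ can move the maximizer of a quadratic. Skewed noise can make the perturbed function return exactly the values of the quadratic, except on rare occasions. To detect the bump, a procedure must sample at distance of order $c$ from the apparent maximum, even if it has seen no noise at all. Different noise levels call for different $c$, so these sample sizes add up. This gives the integral in (1).

Detecting hidden noise is $d$ times cheaper than averaging out visible noise. The algorithm pays the first cost at every scale, and pays the second only where it sees noise.

**Remark 2 (Observation noise).** The integral bound uses skewed noise whose law depends on $x$, as in a simulation where the decision affects the probability of a rare event. We do not claim it for noise known to be Gaussian, or known to have the same law at every point.

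### 2.2. Implications

#### 2.2.1. The transient and the noise term

Finite-time bounds usually have a term that forgets the initial condition and a term caused by noise.

**Proposition 1.** *(i) For each $1\le J\le n/(Cd)$ there is a procedure with*
$$R(s)\le C\Big[e^{-J}+\Big(\frac{d(d+J)s^2}{n}\Big)^{\gamma}\Big]\quad\text{for all }s\ge0.$$
*(ii) If $J\ge C$ and a procedure satisfies $R(s)\le e^{-J}+(\Lambda s^2/n)^\gamma$ for some $\Lambda>0$ and all $s\ge0$, then $\Lambda\ge d(d+J)/C$.*

So $O(d)$ digits of accuracy on noiseless problems cost only a constant factor on noisy ones. Beyond that, the cost grows in proportion to the number of digits. The extreme case persists for bounded noise.

**Proposition 2.** *Fix $d$, constants $b,b'>0$, and positive numbers $\delta_n\to0$. For all large $n$, no procedure satisfies*
$$R(s)\le b'e^{-bn}+\delta_ns^{2\gamma}\quad\text{for all }s\ge0.$$
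*This holds even if $R$ is defined using only noise with $|\tilde f-f|\le sK$.*

#### 2.2.2. The value of prior information

**Proposition 3.** *(i) For any guess $s_0>0$ there is a procedure with*
$$R(s)\le C\Big[e^{-n/(Cd)}+\Big(\frac{(d^2+\log^2(s/s_0))\,s^2}{n}\Big)^\gamma\Big]\quad\text{for all }s>0.$$
*(ii) If $\sigma>0$ is known and $K$ is not, there is a procedure whose MSE is at most $C[e^{-n/(Cd)}+(d^2\sigma^2/(K^2n))^\gamma]$ for every $K$.*

In part (i), a guess that is wrong by a factor $e^d$ costs only a constant. Part (ii) has exactly the form that Proposition 2 excludes when $\sigma$ is unknown.

## 3. Finite-Time Behavior of the Audited Algorithm

### 3.1. Problems and remedies

The algorithm uses a constant step size and perturbations $c_k=\lambda^k$, $k=0,\dots,L$, where $\lambda<1$ depends only on $p$ and $\kappa$.

**The scale of the steps.** As in Broadie et al. (2011), the step size is scaled using evaluations far from the maximum, where the signal is strong. This gives an estimate $\hat K$ of the order of $K$.

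**Noisy gradient estimates.** Choose weights $w_1,\dots,w_{\lfloor p/2\rfloor}$ such that $\sum_lw_l[P(l)-P(-l)]=P'(0)$ for every polynomial $P$ of degree less than $p$ (Fabian 1967). For $p=2,3$ there is one weight, $w_1=1/2$. A *difference* at $x$ in the unit direction $u$ is
$$Y=\frac1c\sum_lw_l\big[\tilde f(x+lcu)-\tilde f(x-lcu)\big].$$
A *trial* $(U,Y,Y')$ consists of a uniformly random direction $U$ and two differences, drawn independently in that direction.

The *audit* runs $N$ trials and computes, with $r=c^{p-1}$,
$$S=\sum_{i=1}^N(Y_i-Y_i')^2,\qquad m=N+\Big\lfloor\frac{d^2S}{N\hat K^2r^2}\Big\rfloor.\tag{3}$$
The gradient is then estimated from $m$ fresh trials by
$$G=\frac dm\sum_{i=1}^mY_i\,\mathbf 1\{(Y_i-Y_i')^2\le S\}\,U_i.\tag{4}$$
Choosing a sample size from a pilot sample goes back to Stein (1945). Here the pilot may miss almost all of the variance. The indicator in (4) discards what the audit failed to anticipate, and Lemma 2 bounds the resulting bias.

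**Choosing an iterate.** Once $c_k$ is too small for the noise, the iterates deteriorate, and the algorithm may not see when this happens. It therefore selects its output by a tournament. Knockout rounds with growing sample sizes are a device from noisy comparison problems (Feige et al. 1994). Bartlett et al. (2019) also spread a budget over scales and validate at the end.

### 3.2. A bound in terms of the audit sequence

The only sequence left to the user consists of the integer audit sizes $N_0,\dots,N_L$. With a constant $A=A(p,\kappa)$, we require:

- **(S1)** $N_k\ge Ad$ for all $k$.
- **(S2)** $N_lc_l^2\le2N_kc_k^2$ whenever $k\le l$.
- **(S3)** $\sum_kN_k\le n/(64p)$.

**Theorem 3.** *Under (S1)–(S3), the audited KW algorithm uses at most $n$ evaluations and satisfies, for all $s\ge0$,*
$$R(s)\le C\min_{0\le k\le L}\Big\{c_k^{2(p-1)}+\frac{s^2}{c_k^2}\Big(\frac{d^2}{n}+\frac d{N_k}\Big)\Big\}.\tag{5}$$

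Without the term $d/N_k$, this is the classical balance of bias and variance at the best perturbation. That term is the cost of noise that the audit can miss.

**Remark 3 (Constants).** The constants are not optimized, and we report no numerical experiments.

## 4. Further Extensions

Conditions (F1)–(F2) exclude flat maxima, such as the test function $-x^4$ of Broadie et al. They also exclude kinks at the maximum. In fixed dimension, concavity can replace them. Write $\operatorname{osc}(f)=\max f-\min f$.

**Theorem 4.** *For each $d$ there is a constant $C_d$ such that the following holds for every convex body $\Omega\subset\mathbb R^d$, with evaluations and outputs restricted to $\Omega$.*

*(i) For $1\le J\le n/C_d$ there is a procedure that satisfies, for every continuous concave $f$ on $\Omega$ and every noise of variance at most $\sigma^2$, with $\sigma$ unknown,*
$$\mathbb E[\max f-f(\hat X)]\le C_d\big(\operatorname{osc}(f)\,e^{-J}+\sigma\sqrt{J/n}\big).$$

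*(ii) If $J\ge C_d$ and a procedure guarantees the bound $\operatorname{osc}(f)e^{-J}+\sigma\sqrt{\Lambda/n}$ on this class, then $\Lambda\ge J/C_d$.*

The procedure uses nets, so $C_d$ grows at least exponentially in $d$. For $d=1$ and a fixed noise level, Carpentier et al. (2026) obtain the rate $n^{-1/2}$ without logarithms. Part (ii) shows that a logarithm returns if one asks for a polynomially small transient at all noise levels.

## 5. Proofs

### Proof of Theorem 1

**Step 1: The functions.** Let $\varphi(x)=\chi(\|x\|^2)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For unit $u$, the derivatives of $(u^Tx)\varphi(x)$ up to order $p$ have operator norm at most some $b_p\ge1$, independent of $d$. Put $\omega=1/(3b_p)$.

In this proof let $c_j=2^{-j}$ and $t_j=\omega c_j^{p-1}$ for $j\ge0$. For $\|z\|=t_j$ define
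$$f_0(x)=-\tfrac34\|x\|^2,\qquad\psi_z(x)=\tfrac32(z^Tx)\varphi(x/c_j),\qquad f_z=f_0+\psi_z.$$
The second and $p$th derivatives of $\psi_z$ have norm at most $1/2$. Hence $-2I\preceq\nabla^2f_z\preceq-I$. Since $\|z\|\le c_j/3$, we have $\nabla f_z(z)=0$. So $f_z$ satisfies (F1)–(F3) with $K=1$ and $x^*=z$, and $f_0$ does so with $x^*=0$.

In Steps 2 and 3, suppose that $s>0$ and $R(s)\le t_j^2/32$. Let $x_1,x_2,\dots$ be the evaluation points.

**Step 2: Gaussian noise.** Take $N(0,s^2)$ noise and $z$ uniform on $\{\pm t_j/\sqrt d\}^d$. Flipping the $i$th sign changes $f_z(x)$ by at most $3t_j|x^{(i)}|\mathbf 1\{\|x\|\le c_j\}/\sqrt d$. The resulting Kullback–Leibler divergence, averaged over $i$, is at most $9nt_j^2c_j^2/(2d^2s^2)$.

A wrong sign in one coordinate costs at least $t_j^2/d$. Assouad's argument and Pinsker's inequality give
$$R(s)\ge\frac{t_j^2}2\Big(1-\frac{3t_jc_j\sqrt n}{2ds}\Big),$$
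and therefore
$$d^2s^2\le3\omega^2c_j^{2p}\,n.\tag{6}$$

**Step 3: Hidden noise.** Put $\pi(x)=\psi_z(x)^2/(\psi_z(x)^2+s^2)$. Let an evaluation return $f_0(x)+\psi_z(x)/\pi(x)$ with probability $\pi(x)$, and $f_0(x)$ otherwise. Its mean is $f_z(x)$ and its variance is at most $s^2$. Hiding a change of mean in a rare event is the device of Bahadur and Savage (1956).

Couple this experiment with the noiseless experiment on $f_0$, using the same internal randomness. The runs coincide until a rare value occurs. By Markov's inequality, each run ends at distance less than $t_j/2$ from its own maximizer with probability at least $7/8$. So the runs differ with probability at least $3/4$, and
$$\frac34\le\mathbb E_0\sum_i\pi(x_i),\tag{7}$$
where $\mathbb E_0$ refers to the noiseless run.

Use $\pi\le\psi_z^2/s^2$ and average over $z$ uniform on the sphere of radius $t_j$. This gives
$$ds^2\le3\omega^2c_j^{2p}\,n_j,\qquad n_j:=\mathbb E_0\sum_i\frac{\|x_i\|^2}{c_j^2}\mathbf 1\{\|x_i\|\le c_j\}.\tag{8}$$
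The noiseless run does not depend on $j$. Summing a geometric series for each $x_i$ yields $\sum_jn_j\le4n/3$.

**Step 4: Integration.** Put $R_0=\omega^2/32$. For $s>0$, inequality (6) fails for large $j$, so $R(s)>0$. Thus the sets
$$I_j=\{s>0:\ t_{j+1}^2/32<R(s)\le t_j^2/32\}$$
partition $\{s>0:R(s)\le R_0\}$. On $I_j$ we have $\operatorname{eff}_R(s)\le Cd^2s^2/(nc_j^{2p})$. By (6) this is at most $C$. By (8), its integral over $I_j$ against $ds/s$ is at most $Cd\,n_j/n$. Summing over $j$ proves (1). ∎

### Proof of Theorem 3

We need four lemmas. Ratios $V/0$ are read as $\infty$ if $V>0$ and as $0$ if $V=0$.

**Lemma 1.** *Let $\xi,\xi'$ be i.i.d. with mean zero and variance at most $v^2$. For $S\ge0$ put $q=\mathbb E\min\{(\xi-\xi')^2/S,1\}$ and $F=\{(\xi-\xi')^2\le S\}$. Then*
$$\mathbb P(F^c)\le q,\qquad|\mathbb E\,\xi\mathbf 1_F|\le v\sqrt q,\qquad\mathbb E\,\xi^2\mathbf 1_F\le24(S+v^2)q.$$

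*Proof.* The first bound is immediate. The second follows from $\mathbb E\xi\mathbf 1_F=-\mathbb E\xi\mathbf 1_{F^c}$ and Cauchy–Schwarz. The third is trivial if $q\ge1/2$.

Otherwise, Fubini's theorem gives a number $z$ with $\mathbb E\min\{(\xi-z)^2/S,1\}\le q$. Let $F_0=\{|\xi-z|\le\sqrt S\}$, so that $\mathbb P(F_0^c)\le q<1/2$. From
$$0=z\,\mathbb P(F_0)+\mathbb E(\xi-z)\mathbf 1_{F_0}+\mathbb E\,\xi\mathbf 1_{F_0^c}$$
we get $|z|\le2(\sqrt S+v)\sqrt q$. On $F$, either $|\xi-z|\le2\sqrt S$ or $|\xi'-z|>\sqrt S$. By independence,
$$\mathbb E\,\xi^2\mathbf 1_F\le2z^2+8Sq+v^2q\le24(S+v^2)q.\qquad∎$$

Fix $x$ and $c$, and put $r=c^{p-1}$. For $\|u\|\le1$ let
$$g(u)=\frac1c\sum_lw_l[f(x+lcu)-f(x-lcu)].$$
Put $\Gamma=\max_{\|u\|\le1}\|\nabla g(u)\|$ and $\mu=d\,\mathbb E[g(U)U]$. Given $U$, a difference has mean $g(U)$ and variance at most $v^2:=2\sigma^2\sum_lw_l^2/c^2$.

**Lemma 2.** *For fixed $\hat K>0$ and $N\ge d$, the estimate (3)–(4) satisfies*
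$$\mathbb E\|G-\mu\|^2\le C\Big(\hat K^2r^2+\frac{d(v^2+\Gamma^2)}N\Big),\qquad\mathbb E(m-N)\le\frac{2d^2v^2}{\hat K^2r^2}.$$

*Proof.* The second claim follows from $\mathbb ES\le2Nv^2$.

For the first, let $V=(Y-Y')^2$ come from a fresh trial, and put $Q=\mathbb E[\min\{V/S,1\}\mid S]$. The $N$ terms of $S$ and $V$ are exchangeable, so
$$\mathbb EQ\le\mathbb E\frac{2V}{S+V}\le\frac2{N+1}.\tag{9}$$

Condition on $S$, which fixes $m$. With $\xi=Y-g(U)$ and $F=\{V\le S\}$, write
$$Y\mathbf 1_F=g(U)+\zeta,\qquad\zeta=\xi\mathbf 1_F-g(U)\mathbf 1_{F^c}.$$

The function $g$ is odd and $|g|\le\Gamma$. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb Eg(U)^2\le\Gamma^2/(d-1)$, as in Akhavan et al. (2023). Thus, for all $d\ge1$,
$$\mathbb E\Big[\Big\|\frac dm\sum_ig(U_i)U_i-\mu\Big\|^2\,\Big|\,S\Big]\le\frac{2d\Gamma^2}N.$$

Now apply Lemma 1 conditionally on $U$ and $S$. Since $\mathbb E(u^TU)^2=1/d$ for unit $u$, Cauchy–Schwarz gives
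$$\|\mathbb E[\zeta U\mid S]\|^2\le\frac{(v+\Gamma)^2Q}d.$$
Lemma 1 also gives $\mathbb E[\zeta^2\mid S]\le(24S+24v^2+\Gamma^2)Q$. By (3), $m\ge d$ and $d^2S/m\le N\hat K^2r^2$. Hence
$$\mathbb E\Big[\Big\|\frac dm\sum_i\zeta_iU_i\Big\|^2\,\Big|\,S\Big]\le d^2\|\mathbb E[\zeta U\mid S]\|^2+\frac{d^2}m\mathbb E[\zeta^2\mid S]\le CQ\big(N\hat K^2r^2+dv^2+d\Gamma^2\big).$$
Take expectations and use (9). ∎

Put $\Delta(x)=(f(x^*)-f(x))/K$. Integrating (F1) and (F2) along a ray gives
$$\tfrac12\|x-x^*\|^2\le\Delta(x)\le\tfrac\kappa2\|x-x^*\|^2.\tag{10}$$
Matches and the tournament are defined in the Appendix.

**Lemma 3.** *If $\sigma\le sK$, the winner $W$ of a match between $x$ and $y$ with parameters $(m,\eta)$ satisfies*
$$\mathbb E\Delta(W)\le(1+\eta)\min\{\Delta(x),\Delta(y)\}+\beta\,\eta^{-4}m^{-\gamma},\tag{11}$$
*where $\beta=Cs^{2\gamma}$.*

*Proof.* Let $\Delta_1\le\Delta_2$ be the two values. We may assume $\Delta_2>(1+\eta)\Delta_1$, so that $\Delta_2-\Delta_1\ge\eta\Delta_2/2$. By (10), $\delta=\|x-y\|$ satisfies $\delta^2\le8\Delta_2$.

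The statistic $\hat P(\delta)-\hat P(0)$ estimates $f(y)-f(x)$. It is unbiased if $\ell=\delta$, which is always the case for $p=2$. Otherwise, the interpolation error formula and (F3) bound its bias by
$$\kappa K\delta\ell^{p-1}=K\eta\delta^2/32\le K\eta\Delta_2/4.$$
Each Lagrange basis polynomial changes by at most $C\delta/\ell$ between $0$ and $\delta$. So the variance is at most
$$\frac{C\sigma^2\delta^2}{m\ell^2}\le\frac{C\sigma^2\Delta_2^{1-1/(p-1)}}{m\eta^2}.$$
By Chebyshev's inequality, the worse point wins with probability at most $z:=C\eta^{-4}(s^2/m)\Delta_2^{-1/\gamma}$. Since $\min\{1,z\}\le z^\gamma$, we get $\mathbb E\Delta(W)\le\Delta_1+\Delta_2z^\gamma$. This gives (11). ∎

**Lemma 4.** *Suppose the matches satisfy (11) for some function $\Delta\ge0$ and some $\beta$. The tournament among fixed points $X_k$ with weights $N_k$ uses at most $27p\sum_kN_k$ evaluations, and*
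$$\mathbb E\Delta(\hat X)\le C\min_k\{\Delta(X_k)+\beta N_k^{-\gamma}\}.$$

*Proof.* A nonempty group $\mathcal G_j$ has $M_j\ge1/2$, so $\lceil M_j(3/2)^i\rceil\le3M_j(3/2)^i$. Its $i$th round has at most $2^{1-i}|\mathcal G_j|$ matches. The sizes $m$ in this group therefore sum to at most $18|\mathcal G_j|M_j$, and over all groups to at most $18M$. The final matches add at most $3M\sum_j(3/4)^j=9M$. Each match uses at most $pm$ evaluations.

Fix $k\in\mathcal G_j$ and follow the path in the bracket from $k$ to the output. For each $i\ge1$, this path contains at most two matches with $\eta=i^{-2}$. Each of them has $m\ge M_j(3/2)^i\ge N_k(3/2)^i/2$. Iterating (11) gives
$$\mathbb E\Delta(\hat X)\le\prod_i(1+i^{-2})^2\Big[\Delta(X_k)+4\beta N_k^{-\gamma}\sum_ii^8(2/3)^{\gamma i}\Big].$$
The product and the series converge. ∎

We now prove the theorem. The scaling step uses at most $n/4$ evaluations. A trial uses at most $2p$, so the extra trials $m_k-N_k$ use at most $n/4$. The other trials and the tournament use at most $31p\sum_kN_k\le n/2$.

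The algorithm is invariant under positive scaling of $\tilde f$, so take $K=1$ and $\sigma\le s$. Put
$$Z_k=\|X_k-x^*\|^2,\qquad r_k=c_k^{p-1},\qquad\theta=\lambda^{2(p-1)},\qquad h_k=\frac{ds^2}{N_kc_k^2}.$$
Thus $r_k^2=\theta^k$.

**Step 1: A one-step inequality.** By (10), $2\le\mathbb E\hat K\le6.25\kappa$. Also $\operatorname{Var}\hat K\le2s^2/n$. Hence
$$\mathbb P(\hat K\notin[1,7\kappa])\le2s^2/n.\tag{12}$$
Until Step 4, condition on a value $\hat K\in[1,7\kappa]$. Put $\alpha=a/\hat K\in[a/(7\kappa),a]$, and let the recursion run without its budget test.

By the divergence theorem, $\mu$ is the average over the unit ball of
$$\nabla g(u)=\sum_llw_l[\nabla f(x+lcu)+\nabla f(x-lcu)].$$
We claim that
$$\Gamma\le C(\|x-x^*\|+r),\qquad(x-x^*)^T\mu\le-\tfrac12\|x-x^*\|^2+Cr^2.\tag{13}$$

For $p\ge3$, the weights satisfy $\sum_llw_l[P(l)+P(-l)]=P(0)$ when $\deg P\le p-2$. Taylor's formula then gives $\|\nabla g(u)-\nabla f(x)\|\le Cr$, and (13) follows from (F1)–(F2).

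For $p=2$, $\nabla g(u)$ is the average of $\nabla f(y)$ over $y=x\pm cu$, and $r=c$. The bound on $\Gamma$ follows from (F2). Moreover,
$$(x-x^*)^T\nabla f(y)\le-\|y-x^*\|^2+\kappa c(\|x-x^*\|+c).$$
The average of $\|y-x^*\|^2$ is at least $\|x-x^*\|^2$, so (13) holds again.

Let $\mathbb E_k$ denote expectation given the history before the $k$th audit, and let $\mu_k,\Gamma_k$ correspond to $(X_k,c_k)$. By Lemma 2, (13) and (S1), for $A\ge1$,
$$D_k:=\mathbb E_k\|G_k-\mu_k\|^2\le C(r_k^2+h_k+Z_k/A).$$
Projection does not increase the distance to $x^*$. Using $2\sqrt{Z_kD_k}\le Z_k/4+4D_k$, we find for $a\le1$ that
$$\begin{aligned}\mathbb E_kZ_{k+1}&\le Z_k+2\alpha(X_k-x^*)^T\mu_k+2\alpha\sqrt{Z_kD_k}+2\alpha^2(\Gamma_k^2+D_k)\\&\le\big(1-\tfrac34\alpha+C\alpha(a+1/A)\big)Z_k+C\alpha(r_k^2+h_k).\end{aligned}$$
Fix $a$ and $A$ so that $C(a+1/A)\le1/4$. Then, for a constant $C_1\ge1$,
$$\mathbb E_kZ_{k+1}\le(1-\alpha/2)Z_k+C_1\alpha(r_k^2+h_k).\tag{14}$$
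Finally, fix $\lambda$ by $\theta^{3p}=1-a/(28\kappa)$. Then $1-\alpha/4\le\theta^{3p}\le\theta$.

**Step 2: Induction.** Let $k_*$ attain the minimum in (5), and let $\varepsilon$ be twice that minimum. Since $\|\hat X-x^*\|\le2$, we may assume $\varepsilon<1$. By (S2) and the definition of $\varepsilon$,
$$r_{k_*}^2\le\varepsilon,\qquad h_k\le\varepsilon\ \ (k\le k_*),\qquad\frac{d^2s^2}n\le\varepsilon c_{k_*}^2\le\varepsilon^{1/\gamma}.\tag{15}$$
Starting from $Z_0\le1$, induction in (14) gives
$$\mathbb EZ_k\le4C_1(r_k^2+\varepsilon),\qquad k\le k_*.\tag{16}$$

**Step 3: A good iterate is reached within the budget.** Fix $t\in[\varepsilon,1]$ and put $t'=t(\varepsilon/t)^{1/(2p)}$. Let $i$ and $j$ be the first indices with $r_i^2\le t$ and $r_j^2\le t'$. Then $i\le j\le k_*$ and $r_i^2\ge\theta t$.

Let $B_k$ be the event that $Z_l>8C_1t$ for all $i\le l\le k$. On $B_k$, for $i\le k<j$, the last term of (14) is at most $\alpha Z_k/4$. Hence
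$$\mathbb E[Z_{k+1}\mathbf 1_{B_{k+1}}]\le\theta^{3p}\,\mathbb E[Z_k\mathbf 1_{B_k}].$$
By (16), $\mathbb EZ_i\le8C_1t$. Markov's inequality gives
$$\mathbb P(B_j)\le\theta^{3p(j-i)}\le\Big(\frac{t'}{\theta t}\Big)^{3p}\le C(\varepsilon/t)^{3/2}.\tag{17}$$

For $k<j$ we have $c_k^{2p}>(t')^{1/\gamma}$. Lemma 2, a geometric sum and (15) give
$$\mathbb E\sum_{k<j}(m_k-N_k)\le C\sum_{k<j}\frac{d^2s^2}{c_k^{2p}}\le Cn(\varepsilon/t')^{1/\gamma}=Cn(\varepsilon/t)^{1+1/(2p-2)}.\tag{18}$$
So the budget test stops the algorithm before it produces $X_j$ with probability at most $C(\varepsilon/t)^{1+1/(2p-2)}$.

Let $T$ be the minimum of $Z_k+(s^2/N_k)^\gamma$ over the iterates actually produced. For $i\le k\le j$ we have $s^2/N_k\le h_kc_k^2\le t^{1/\gamma}$. Thus (17) and (18) imply
$$\mathbb P\big(T>(8C_1+1)t\big)\le C(\varepsilon/t)^{1+1/(2p-2)},\qquad\varepsilon\le t\le1.$$

**Step 4: Conclusion.** The index $k=0$ shows that $T\le2$ for every value of $\hat K$. Integrating the tail bound gives $\mathbb E[T\mid\hat K]\le C\varepsilon$ when $\hat K\in[1,7\kappa]$. By (12) and (15), the other values of $\hat K$ have probability at most $2\varepsilon$. Hence $\mathbb ET\le C\varepsilon$.

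Apply Lemmas 3 and 4 conditionally on the iterates. With (10), they give $\mathbb E\|\hat X-x^*\|^2\le C\,\mathbb ET\le C\varepsilon$. ∎

### Proof of Theorem 2

For $k\ge0$ let $s_k=\sup\{s:\Psi(s)\le r_k^2\}$, with $\sup\emptyset=0$, and put $\nu_k=s_k^2/c_k^{2p}$. The first condition in (2) gives $\nu_k\le n/d^2$. Monotonicity of $\Psi$, a geometric sum and the second condition give
$$\sum_k\nu_k=\int_0^\infty2s\sum_kc_k^{-2p}\mathbf 1\{\Psi(s)\le r_k^2\}\,ds\le C\int_{\{\Psi\le1\}}\frac{s\,ds}{\Psi(s)^{1/\gamma}}\le\frac{Cn}d.$$

Put $W_k=d\sum_{l\ge k}\nu_lc_l^2/c_k^2$. Then $W_k\ge d\nu_k$, the sequence $W_kc_k^2$ is nonincreasing, and $\sum_kW_k\le Cn$. Choose a constant $C_2$ with $\sum_kW_k\le C_2n/(256p)$, and set
$$L+1=\Big\lfloor\frac n{256pAd}\Big\rfloor,\qquad N_k=\lceil Ad+W_k/C_2\rceil.$$
If $L<0$, the output $0$ satisfies the theorem. Otherwise (S1)–(S3) hold, because rounding at most doubles each term.

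If $\Psi(s)>1$, use $R(s)\le4$. If not, let $k\le L$ be the largest index with $r_k^2\ge\Psi(s)$. Then $s\le s_k$, and (5) gives
$$R(s)\le Cr_k^2\Big(1+\frac{d^2\nu_k}n+\frac{d\nu_k}{N_k}\Big)\le Cr_k^2\le C\big(\Psi(s)/\theta+\theta^L\big).$$
Finally, $\theta^L\le Ce^{-n/(Cd)}$. ∎

### Proof of Proposition 1

(i) Take $L=\lceil J/\log(1/\theta)\rceil$ and $N_k=\lfloor n/(64p(L+1))\rfloor$. Conditions (S1)–(S3) hold when $J\le n/(Cd)$. With $u=d(d+J)s^2/n$, Theorem 3 gives $R(s)\le C\min_k\{r_k^2+u/c_k^2\}$.

The claim is trivial if $u>1$. Otherwise take the largest $k\le L$ with $r_k^2\ge u^\gamma$. Then $u/c_k^2\le r_k^2\le u^\gamma/\theta+e^{-J}$.

(ii) Let $J\ge2\log(2/R_0)$. Consider the interval of $s$ on which $e^{-J}\le(\Lambda s^2/n)^\gamma\le R_0/2$. Its logarithmic length is at least $J/4$. On it, $R(s)\le R_0$ and $\operatorname{eff}_R(s)\ge d^2/(4\Lambda)$. The two inequalities in (1) give $\Lambda\ge d^2/C$ and $\Lambda\ge dJ/C$. The argument applies equally to the restricted supremum in Theorem 1. ∎

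### Proof of Proposition 2

Use the notation of the proof of Theorem 1, and suppose the bound holds for arbitrarily large $n$. For some $b''>0$ and all large $n$, at least $b''n$ indices $j$ satisfy $b'e^{-bn}\le t_j^2/64$. For each such $j$, the value
$$s=c_j^p\Big(\frac{\omega^2}{64\delta_n}\Big)^{1/(2\gamma)}$$
satisfies $R(s)\le t_j^2/32$.

Repeat Step 3 of that proof with $\pi=\min\{1,|\psi_z|/s\}$. The noise is now bounded by $s$, and (7) gives
$$n_j':=\mathbb E_0\sum_i\frac{\|x_i\|}{c_j}\mathbf 1\{\|x_i\|\le c_j\}\ge\frac1{2\omega}\Big(\frac{\omega^2}{64\delta_n}\Big)^{1/(2\gamma)}.$$
The right side tends to infinity, whereas $\sum_jn_j'\le2n$. This is a contradiction. ∎

### Proof of Proposition 3

(i) Take $\Psi(s)=[4(d^2+\log^2(s/s_0))s^2/n]^\gamma$. This function is increasing. Its efficiency is at most $1/4$ and has integral at most $\pi d/4$. Apply Theorem 2.

(ii) We may assume that $n$ exceeds a constant. Use half the budget for a separate scaling step. Output $0$ if $\hat K\le0$, and otherwise put $\hat s=7\kappa\sigma/\hat K$. By (12), $s\le\hat s\le7\kappa s$ with $s=\sigma/K$, except with probability at most $C\min\{1,s^2/n\}\le C(s^2/n)^\gamma$.

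With the remaining budget $n'$, apply Theorem 2 to the profile that equals $(d^2\hat s^2/n')^\gamma$ on $(0,\hat s]$ and $\infty$ beyond. Its efficiency is at most $1$ and has integral at most $1/2$. On the exceptional event, the squared error is at most $4$. ∎

### Proof of Theorem 4

**Step 1: Geometry.** Let $\mathbb B$ be the unit ball. By John's theorem, every convex body has affine coordinates in which it lies between $\mathbb B$ and $d\mathbb B$. Choose $\rho,\delta\in(0,1)$, depending only on $d$, so that every compact convex $E\subset d\mathbb B$ has the following properties.

- **(a)** $\operatorname{vol}(E+\rho\mathbb B)\le\operatorname{vol}E+\operatorname{vol}(\mathbb B)/4$.
- **(b)** If $\operatorname{vol}E\ge4^{-d-1}\operatorname{vol}\mathbb B$, then $E\cap(x+\rho\mathbb B)$ contains a closed ball of radius $\delta$ for each $x\in E$.

Property (a) follows from Steiner's formula and the monotonicity of intrinsic volumes. For (b), the bounds on volume and diameter force $E$ to contain a ball whose radius depends only on $d$. Contract that ball toward $x$ by the factor $\rho/(2d)$.

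**Step 2: The procedure.** Put $L=d\lceil2J\rceil$ and $\Omega_0=\Omega$. At stage $k=0,\dots,L$, use coordinates in which $\mathbb B\subset\Omega_k\subset d\mathbb B$. Take a $\delta$-net of $\Omega_k$ with at most $M_d$ points, where $M_d$ depends only on $d$. Evaluate each net point
$$N=\Big\lfloor\frac n{(M_d+54)(L+1)}\Big\rfloor$$
times. Rank the points by decreasing sample mean, and let $X_k$ be the first.

Let $I$ be the longest initial segment of the ranking for which $(\operatorname{conv}I+\rho\mathbb B)\cap\Omega_k$ has at most half the volume of $\Omega_k$. By (a), $I$ is nonempty. Increase the radius in this expression until the volume is exactly half, and call the resulting body $\Omega_{k+1}$.

Finally, run the tournament with $p=2$ on $X_0,\dots,X_L$, all with weight $N$. Its matches evaluate only the two competing points. By Lemma 4, the total number of evaluations is at most $n$.

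**Step 3: Level sets.** Put $\Delta=\max f-f$ and $E(t)=\{x\in\Omega:\Delta(x)\le t\}$. Contracting toward a maximizer shows that $\operatorname{vol}E(2t)\le2^d\operatorname{vol}E(t)$. Define the deterministic nonincreasing sequence
$$t_k=\min\{t\ge0:\ \operatorname{vol}E(t)\ge4^{-d-1}2^{-k}\operatorname{vol}\Omega\}.$$
Then $t_0\le\operatorname{osc}(f)$ and $t_{k+d}\le t_k/2$. If $t_k>0$, then
$$\operatorname{vol}E(2t_k)\le4^d\operatorname{vol}E(t_k/2)<\operatorname{vol}(\Omega_k)/4.$$

Let $e_k$ be the largest absolute error of a sample mean at stage $k$. Then $\mathbb Ee_k^2\le w^2:=M_d\sigma^2/N$.

Suppose $E(t_k)\subset\Omega_k$. By (b), every point of $E(t_k)$ is within distance $\rho$ of a net point in $E(t_k)$. In particular,
$$\Delta(X_k)\le t_k+2e_k.\tag{19}$$

Suppose also that $e_k<t_k/2$. The net points with sample mean above $\max f-3t_k/2$ form an initial segment of the ranking. This segment contains all net points of $E(t_k)$ and lies in $E(2t_k)$. By (a), it is contained in $I$. Hence $E(t_{k+1})\subset E(t_k)\subset\Omega_{k+1}$.

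**Step 4: The bounds.** Let $k_*$ be the first index with $t_k\le w$, or $L$ if that comes earlier. Apply (19) at the first $k<k_*$ with $e_k\ge t_k/2$, or at $k_*$ if there is none. This gives
$$\min_k\Delta(X_k)\le\sum_{k<k_*}\frac{8e_k^2}{t_k}+t_{k_*}+2e_{k_*}.$$
We have $t_k>w$ for $k<k_*$, and $t_{k+d}\le t_k/2$. The expectation of the right side is therefore at most $(16d+3)w+t_L$. Also $t_L\le\operatorname{osc}(f)e^{-J}$.

In a match with $p=2$, the worse point wins only if the error in the difference of sample means is at least the true difference. So the expected loss is at most $\sigma\sqrt{2/m}$, and (11) holds with $\gamma=1/2$ and $\beta=\sqrt2\,\sigma$. Lemma 4 now proves (i).

For (ii), choose coordinates with $\mathbb B\subset\Omega\subset d\mathbb B$. The functions in the restricted class of Theorem 1 are concave. On $\Omega$ they satisfy $\operatorname{osc}(f)\le(d+1)^2$ and $\|x-x^*\|^2\le2\Delta(x)$. The assumed guarantee therefore gives, on that class,
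$$R(s)\le2(d+1)^2e^{-J}+(4\Lambda s^2/n)^{1/2}.$$
Apply Proposition 1(ii) with $p=2$ and with $J-\log(2(d+1)^2)$ in place of $J$. ∎

## Appendix. The Audited KW Algorithm

The inputs are $n,d,p,\kappa$ and $N_0,\dots,N_L$. The constants $a,A,\lambda$ are fixed in Step 1 of the proof of Theorem 3.

**Step 1: The scaling phase.** Let $z$ be any point with $\|z\|=4\sqrt\kappa$. Let $\hat K$ be the average of $\lfloor n/8\rfloor$ independent copies of $[\tilde f(0)-\tilde f(z)]/(2\kappa)$. Set $X_0=0$. If $\hat K\le0$, output $X_0$.

**Step 2: The audited recursion.** For $k=0,\dots,L-1$:

- (a) Run the audit (3) with $x=X_k$, $c=\lambda^k$ and $N=N_k$, obtaining $m_k$.
- (b) *Budget test.* If $\sum_{l\le k}(m_l-N_l)>n/(8p)$, go to Step 3.
- (c) Compute $G_k$ by (4). Let $X_{k+1}$ be the projection of $X_k+(a/\hat K)G_k$ onto the unit ball.

**Step 3: The selection phase.** A *match* between $x$ and $y$ has parameters $m\ge1$ and $\eta\in(0,1]$. If $x=y$, that point wins. Otherwise put
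$$\delta=\|x-y\|,\qquad\ell=\max\Big\{\delta,\Big(\frac{\eta\delta}{32\kappa}\Big)^{1/(p-1)}\Big\}.$$
Average $m$ fresh evaluations at $x+t(y-x)/\delta$ for each $t\in\{0,\ell,\dots,(p-1)\ell\}$. Let $\hat P(t)$ be the polynomial of degree less than $p$ that interpolates these averages. The winner is $y$ if $\hat P(\delta)>\hat P(0)$, and $x$ otherwise.

Let $M$ be the sum of $N_k$ over the iterates produced. For $j\ge1$, put $M_j=2^{-j}M$ and let $\mathcal G_j$ consist of those iterates with $M_j<N_k\le2M_j$.

- (a) In each nonempty group, play a knockout with a fixed bracket. In round $i\ge1$, pair the survivors, with one bye if needed, and use $m=\lceil M_j(3/2)^i\rceil$ and $\eta=i^{-2}$.
- (b) Visit the nonempty groups in decreasing order of $j$. The first group's winner becomes champion. The winner of each later group $\mathcal G_j$ plays the champion for the title, with $m=\lceil M_j(3/2)^j\rceil$ and $\eta=j^{-2}$.

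Output the last champion as $\hat X$.
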